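# Time and Money in Human-Powered Categorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to place an object in a category hierarchy when multiple-choice questions are posted to the crowd in batches. The price of a batch is given by a *tariff*, a function of its size, and there may be a *deadline* on the number of batches. We prove that minimizing the expected cost admits a fully polynomial time approximation scheme, with both the tariff and the deadline part of the input. We also show that the order of the questions can be fixed before the tariff is known: without a deadline, one decision tree can be cut into batches within a factor of 2 of the optimum for every tariff. Finally, we prove that the greedy strategy with $k$ questions per phase has approximation ratio exactly 2 for every $k$. This confirms a conjecture of Wu, Li and Li.

## 1. Introduction

A requester who hires a crowd to label objects spends both money and time. Wu, Li and Li (2016) showed how to save money when the labels form a hierarchy. A question at a node of the hierarchy reveals on which side of that node the object's category lies, and they minimize the expected number of questions. The answer to each question must arrive before the next is posted. To reduce this delay, they also proposed asking $k$ questions per phase. They gave a greedy heuristic for that setting, observed that it costs more money, and left the trade-off to future work.

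For example, Bob sorts photos of musical instruments. His hierarchy has a root, four families below it, and two instruments in each family. The eight instruments are equally likely. He can ask at the root and then at the right family, using two questions and two phases. He can also ask at all four families at once, using four questions and one phase. The second plan never asks the question with which the first begins. So the price of waiting affects which questions are worth asking, as well as how they are grouped.

**Motivating Applications:** We let a batch of $j$ questions cost $f(j)$, and we allow a bound on the number of phases. This covers the following situations.

*Paying for delay:* If one phase of waiting is worth $\lambda$ questions, then $f(j)=\lambda+j$.

*Bundled tasks:* If a platform charges per task and a task holds four questions, then $f(j)=\lceil j/4\rceil$.

*Fixed forms:* If $f(j)=1$ and batches have at most $k$ questions, we obtain the $k$-question setting above.

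*Delivery guarantees:* If every object must be labeled within $r$ phases, we look for the cheapest plan that meets this deadline.

In general, the right batch size depends on the answers received so far. This leads to our question: *can we compute a nearly optimal plan for an arbitrary tariff and deadline, and how much of the plan depends on the tariff at all?*

**Our Contributions:**

- (Section 2) We formulate categorization under a tariff and a deadline.
- (Section 3.1) We prove that the $k$-question greedy strategy is a 2-approximation, and that this is tight for every $k$.
- (Section 3.2) We prove that, without a deadline, a single decision tree serves all tariffs within a factor of 2. No choice of tree can guarantee a factor below $5/4$.
- (Section 3.3) Our main result is a fully polynomial time approximation scheme (FPTAS) for all tariffs and deadlines. To our knowledge, approximation schemes were previously known only for one question per phase.

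All proofs are in the appendices.

## 2. Framework

### 2.1. Workflow

The hierarchy $\mathcal T$ is a rooted tree with $n\ge2$ nodes. The *target* is a node drawn from a known distribution $p$. Answers are correct. Logarithms have base 2 unless another base is shown.

The nodes consistent with the answers so far form a connected *candidate set* $C$, initially $\mathcal T$. While $|C|\ge2$, we run a *phase*, in which we ask the questions at a nonempty *batch* $U\subseteq C$. The *outcomes* of the phase are the singletons $\{u\}$ for $u\in U$ and the components of $C-U$. The outcome containing the target becomes the new candidate set.

For convenience, we allow questions at leaves of $\mathcal T$. This does not change the optimum, since the question at the parent reveals at least as much.

**Definition 1 (Tariff).** A tariff consists of a capacity $K\in\{1,\dots,n\}$ and a nondecreasing function $f$ on $\{0,\dots,K\}$ with $f(0)=0$, $f(1)>0$ and $f(j)\le jf(1)$. Batches of more than $K$ questions are forbidden.

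The last inequality says that a batch costs no more than its questions posted separately. Without a deadline this loses no generality, since an overpriced batch can be asked one question at a time. We scale so that $f(1)=1$.

### 2.2. Plans and Decision Trees

**Definition 2 (Plan).** A plan on $C$, where $|C|\ge2$, consists of a batch $U\subseteq C$ and a plan on each non-singleton outcome. We view it as a rooted tree whose nodes are the non-singleton candidate sets. It has *deadline* $r$ if every target is identified within $r$ phases. A plan whose batches all have size one is a *decision tree*.

If $U_C$ denotes the batch asked at $C$, the expected cost of a plan $\mathcal P$ is
$$\mathsf{cost}_f(\mathcal P)=\sum_{C\in\mathcal P}p(C)\,f(|U_C|).$$

**Problem 1 (Min-cost Batched Plan, MBP).** Given $(\mathcal T,p)$, a tariff and $r\in\mathbb N\cup\{\infty\}$, find a plan with deadline $r$ and minimum cost, or report that none exists.

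**Remark:** The case $K=1$, $r=\infty$ is the min-cost decision tree problem of Wu et al. In the literature on search trees on trees, the target itself must be queried. That convention is also a special case: attach a new leaf to every node and move the node's probability to it.

## 3. Plan Construction

### 3.1. Greedy Strategy

In the *$k$-question setting*, $K=k$ and $f(j)=1$ for $1\le j\le k$, so the cost is the expected number of phases. At each candidate set $C$, the strategy $k$-Greedy asks a batch $U$ that minimizes the probability of the heaviest component of $C-U$. The asked nodes do not count as components, as in the Partition routine of Wu et al. They conjectured that greedy has a constant approximation ratio.

**Theorem 1.** *In the $k$-question setting without a deadline, $k$-Greedy costs at most twice the optimum. For every $k\ge1$, the factor 2 is tight, however ties are broken.*

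The proof, in Appendix B, shows that two greedy phases suffice on average to make any $k$ given questions unnecessary.

### 3.2. One Decision Tree for All Tariffs

A decision tree can be run in parallel by asking some of its questions before we know that they are needed.

**Definition 3 (Batching).** A batching of a decision tree $\mathcal D$ is a partition of its nodes into connected *blocks*. It defines a plan: on reaching the top node of a block, ask all questions of that block at once.

Call $\mathcal D$ *halving* if every node has at most half the probability of its parent. Always asking at a weighted centroid gives such a tree, and this construction does not look at the tariff.

**Theorem 2.** *Let $\mathcal D$ be a halving decision tree. For every plan $\mathcal P$ there is a batching $\mathcal Q$ of $\mathcal D$ whose largest batch is no larger than that of $\mathcal P$, and which satisfies*
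$$\mathsf{cost}_f(\mathcal Q)\le2\,\mathsf{cost}_f(\mathcal P)$$
*for all tariffs that allow $\mathcal P$. For a given tariff, the cheapest batching can be found in $O(n^2)$ time.*

The same $\mathcal Q$ works for all tariffs. In particular, it is within a factor of 2 of $\mathcal P$ in expected questions and in expected phases simultaneously. Some loss is unavoidable.

**Proposition 1.** *For every decision tree on Bob's instance, there is a tariff under which all its batchings cost at least $5/4$ times the optimum.*

Appendix C proves both statements.

### 3.3. FPTAS

**Theorem 3.** *There are an absolute constant $c$ and an algorithm that, given an MBP instance and $\epsilon\in(0,1)$, uses $O((n/\epsilon)^c)$ arithmetic operations and either correctly reports infeasibility or returns a plan of cost at most $1+\epsilon$ times the optimum. The capacity and the deadline are respected exactly.*

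The scheme of Wu et al. stores one bit for each of $O(\log(n/\epsilon))$ phases. With batches, each bit becomes a count of up to $n$ questions, and the table has quasi-polynomial size. We remove this blow-up in two steps.

First, we fix the *schedule*, that is, the sequence of batch sizes that a target pays for. A subtree then needs to remember only the lexicographically smallest vector of counts for each value of its cost. The reason is that one question saved early can be spent at the subtree's root, after which the subtree shares no further batch with the rest of the hierarchy.

Second, we show that an optimal plan for a slightly perturbed instance draws its schedules from a list of polynomial size. This uses exchange arguments. Some exchanges delay a few targets, so we also bound the price of winning the lost phases back.

The exponent $c$ given by our proof is far too large for practical use. In the $k$-question setting there are very few schedules, and the bound is much better.

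**Corollary 1.** *In the $k$-question setting, with or without a deadline, a $(1+\epsilon)$-approximation can be found with $n^2\epsilon^{-2}\log^{O(1)}(n/\epsilon)$ operations, uniformly in $k$.*

Appendix D gives the proofs.

## 4. Related Work

Parameswaran et al. (2011) introduced human-assisted search in a hierarchy. Wu et al. (2016) gave a hardness reduction, a greedy 2-approximation and an FPTAS for one multiple-choice question per phase. A later version of their work appeared as Li et al. (2020); our comparisons refer to the manuscript. For yes-or-no questions, Cong et al. (2022) remark that tree partitioning should give guarantees for batches, without stating a ratio. Guillory and Bilmes (2009) treat batches with general costs for arbitrary hypothesis classes, where the guarantee is logarithmic.

**Decision Trees:** Cicalese et al. (2011; 2014) studied edge queries. Their FPTAS for bounded degree combines a height bound, a dynamic program and rounding, and we follow this outline. For single vertex queries, Berendsohn and Kozma (2022) gave a PTAS. Berendsohn (2024) gave an FPTAS with running time roughly $n^{3.53}\epsilon^{-1.27}$; see Szyfelbein (2026), who treats vertex-dependent costs. Berendsohn et al. (2023) proved that centroid trees have ratio exactly 2. Theorem 1 extends their result, and their lower-bound construction, from $k=1$ to all $k$. Restricting a strategy to a subtree (our Lemma 1) is a standard tool in these papers.

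**Rankings and Layouts:** Lexicographically minimal vectors of visible labels come from the worst-case problem, known as vertex ranking (Schäffer, 1989). Zhou et al. (1995) solved its $k$-question version. We combine this idea with a knapsack over costs. Caracci et al. (2024) use such vectors for an average-case objective with edge queries, and enumerate all of them. Cutting a given tree into blocks is the layout problem of Gil and Itai (1999), whose dynamic program we adapt. Their benchmark is the best layout of the same tree, whereas Theorem 2 compares against all plans.

## 5. Future Work

The best factor achievable by one decision tree for all tariffs lies between $5/4$ and 2, and we do not know its value. Theorem 2 controls only the expected number of phases, so its analogue for deadlines is open. It would also be useful to obtain a small exponent in Theorem 3.

## A. Preliminaries

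**Lemma 1 (Resuming a plan).** *Let $\mathcal P$ be a plan on $C$, and let $E\subseteq C$ be connected. Starting from $E$, follow $\mathcal P$, but intersect each batch with the current candidate set, skip empty batches, and stop at a singleton. This is a valid plan on $E$. No target pays more or uses more phases than under $\mathcal P$.*

*Proof.* After a batch $U$ has been handled, the candidate set is a singleton or a connected set avoiding $U$. It therefore lies in a single outcome of that phase of $\mathcal P$, and we can continue there. Batches only become smaller. □

**Lemma 2 (Separators; cf. Kundu and Misra, 1977).** *For nonnegative weights $\mu$ on a tree $C$ and an integer $s\ge1$, one can remove at most $s$ nodes so that every component has weight at most $\mu(C)/(s+1)$.*

*Proof.* Repeatedly select a deepest node whose remaining subtree weighs more than $\mu(C)/(s+1)$, and discard that subtree. This happens at most $s$ times, and the selected nodes form the required set. □

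Apply Lemma 2 repeatedly with $s=1$ and the counting measure of a nonempty set $Y$. After at most $\lfloor\log|Y|\rfloor+1$ single questions, the candidate set is a singleton or avoids $Y$. We call this *clearing* $Y$.

## B. Greedy

### B.1. Upper Bound in Theorem 1

Let $\mathcal G$ be the greedy plan on $C$, and let $\mathcal P$ be any plan on $C$, with first batch $U$. We prove $\mathsf{cost}(\mathcal G)\le2\,\mathsf{cost}(\mathcal P)$ by induction on $|C|$.

Let $A$ consist of the nodes of $\mathcal G$ that meet $U$. The candidate sets at any one depth are disjoint, so at most $k$ of them belong to $A$. By Lemma 2, each set at depth $j$ has probability at most $p(C)(k+1)^{-j}$. Hence the phases in $A$ cost at most
$$p(C)\Big(1+\sum_{j\ge1}\frac{k}{(k+1)^j}\Big)=2p(C).$$

The topmost nodes of $\mathcal G$ outside $A$ are disjoint sets avoiding $U$. Resuming $\mathcal P$ on them skips its first phase, so the resumed plans cost at most $\mathsf{cost}(\mathcal P)-p(C)$ in total. By induction, the rest of $\mathcal G$ costs at most twice this amount. Adding the two bounds completes the proof. □

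### B.2. Lower Bound in Theorem 1

Let $\mathcal T_0$ be a single node of weight 1. Build $\mathcal T_d$ from $k+1$ copies of $\mathcal T_{d-1}$: one *center* and $k$ *satellites*. Join the root of each satellite to the root of the center through a new *connector* node of weight $\delta>0$. The root of the center is the root of $\mathcal T_d$. Probabilities are proportional to weights.

Asking at the $k$ new connectors leaves $k+1$ copies of $\mathcal T_{d-1}$. Any batch that is equally good must meet each of the $k$ sets formed by a satellite and its connector. It then has no question left for the center, so it must contain all the new connectors. The greedy choice is therefore unique, and greedy takes $d$ phases on every target that is not a connector.

Identify these targets with the words in $\{0,\dots,k\}^d$, where the letter 0 selects the center. Consider the plan that always asks at the roots of the $k$ satellites of the current copy. Its candidate sets are copies of some $\mathcal T_j$, possibly with pendant connectors at the root. If the next unknown letter is 0, a phase reveals that letter. Otherwise it reveals that letter and all letters up to and including the next nonzero one. Once the word is known, at most one more phase removes the pendant connectors.

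Extend the word to an infinite uniformly random word. The numbers of letters revealed in successive phases are independent and identically distributed, with mean
$$1+\frac{k}{k+1}\cdot\frac{k+1}{k}=2.$$
When the total first reaches $d$, it is at most the position of the first nonzero letter after position $d$. That position has expectation at most $d+2$. By Wald's identity, the plan takes at most $d/2+2$ phases on average over these targets. It takes at most $d+1$ phases on connectors. Letting $\delta\to0$ and then $d\to\infty$ gives ratio 2. □

## C. Batching

The key to Theorem 2 is the following lemma.

**Lemma 3.** *Let $A$ be a rooted tree with at most $u$ leaves and nonnegative node weights. Suppose that each child weighs at most half as much as its parent, and that the children of a node together weigh at most as much as that node. Then $A$ can be partitioned into connected blocks of at most $u$ nodes whose top nodes together weigh at most twice as much as the root.*

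*Proof.* Fix $u$, and let $\omega$ be the weight of the root. Let $e(A)$ be the least possible total weight of the block tops other than the root. We prove $e(A)\le\omega$ by induction on $|A|$.

First suppose that $A$ has $m$ leaves and $1+(d-1)m\le u$. Each level has at most $m$ nodes, so cutting after every $d$ levels gives valid blocks. Thus
$$e(A)\le \frac{m\,\omega}{2^d-1}.\tag{1}$$

If the root has no child, there is nothing to prove. If it has one child, make the root a block by itself; induction gives $e(A)\le2\cdot\omega/2$. This settles $u=1$.

If $u=2$ and the root has two children, then both subtrees are paths. Put the root and one child in a block. By (1) with $m=1$ and $d=2$, we get $e(A)\le(\frac12+\frac14)(1+\frac13)\omega=\omega$.

Now let $u\ge3$. We may assume $|A|>u$. Let the first block $B$ consist of the $u$ heaviest nodes, with ties resolved in favor of ancestors, and let $\theta$ be the least weight in $B$. Let $A_1,\dots,A_q$ be the subtrees hanging below $B$, with root weights $\omega_i\le\theta$ and $m_i$ leaves. We claim that
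$$e(A_i)\le\frac\theta2\Big(m_i-1+\frac{m_i}{u}\Big).\tag{2}$$

- For $m_i\ge3$, induction gives $e(A_i)\le\theta$.
- For $m_i=2$, inequality (1) gives $2\theta/3$ when $u\in\{3,4\}$, and $2\theta/7$ when $u\ge5$.
- For $m_i=1$, it gives $\theta/(2^u-1)\le\theta/(2u)$.

Each of these bounds implies (2). Since $\sum m_i\le u$, we obtain $\sum_ie(A_i)\le\frac\theta2(u+1-q)$.

A node of $B$ with $j$ children outweighs them by at least $\frac\theta2(2-j)$. The nodes of $B$ have $u-1+q$ children in total. Summing over $B$ gives
$$\omega-\sum_i\omega_i\ge\frac\theta2(u+1-q).$$
Therefore $e(A)\le\sum_i(\omega_i+e(A_i))\le\omega$. □

*Proof of Theorem 2.* We use induction over the subtrees of $\mathcal D$. Let $C$ be the root of such a subtree, and let $\mathcal P$ be a plan on $C$ with first batch $U$. The nodes of the subtree that meet $U$ form a rooted tree $A$. Its leaves are disjoint sets, so there are at most $|U|$ of them. Lemma 3 cuts $A$ into blocks of at most $|U|$ nodes. Under any tariff, these blocks cost at most $2p(C)f(|U|)$.

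The topmost nodes outside $A$ are disjoint and avoid $U$. Resuming $\mathcal P$ on them costs at most $\mathsf{cost}_f(\mathcal P)-p(C)f(|U|)$ in total. Applying the induction hypothesis to the resumed plans completes $\mathcal Q$. No choice depended on $f$.

For the algorithm, let $F(C)$ be the cost of the best batching of the subtree at $C$. Let $G(C,j)$ be the least cost of its other blocks when the block containing $C$ has $j$ nodes in this subtree. Then
$$F(C)=\min_{j\le K}\{p(C)f(j)+G(C,j)\}.$$
To compute $G(C,\cdot)$, let each child $E$ contribute either no nodes at cost $F(E)$, or $i\ge1$ nodes at cost $G(E,i)$. Merging two tables takes time proportional to the product of their sizes, which sums to $O(n^2)$. □

*Proof of Proposition 1.* Call a family together with its two instruments a *leg*. No target in a leg is identified before a question is asked in that leg.

Suppose that every block of at most four nodes containing the root of $\mathcal D$ misses some leg. Then every batching costs at least $5/4$ in the 4-question setting, where the optimum is 1.

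Otherwise, some such block has one question in each leg and none at the root of the hierarchy. The untouched legs stay in one candidate set, so these four questions form a chain in $\mathcal D$. In the 1-question setting, $\mathcal D$ then costs at least $(1+2+3+4)/4=5/2$, while the optimum is at most 2. □

## D. FPTAS

### D.1. Dynamic Programming

In a plan with deadline $h$, the *schedule* of a target is the sequence of batch sizes that it meets, padded with zeros to length $h$.

**Lemma 4.** *Given $\mathcal S\subseteq\{0,\dots,K\}^h$, there is an algorithm polynomial in $n$, $h$, $|\mathcal S|$ and $1/\epsilon$ with the following guarantee. If a plan $\mathcal P$ has all its schedules in $\mathcal S$, the algorithm returns a plan with deadline $h$ and cost at most $\mathsf{cost}_f(\mathcal P)+\epsilon$.*

To prove it, we describe plans by data attached to the nodes of $\mathcal T$.

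**Definition 4 (Annotation).** An annotation of a subtree gives each node $x$ a label $\tau_x\in\{1,\dots,h+1\}$ and a schedule $\sigma_x\in\mathcal S$, subject to two conditions.

(a) For each edge $xy$, the number $m=\min(\tau_x,\tau_y)$ is at most $h$, and $\sigma_x$ and $\sigma_y$ agree in their first $m$ coordinates.

(b) For each $t\le h$, each component of $\{x:\tau_x\ge t\}$ has at most $\sigma_x(t)$ nodes of label $t$. By (a), the value $\sigma_x(t)$ is the same for all $x$ in the component.

The *charge* of an annotation is the sum over its nodes of
$$c_x(\tau_x,\sigma_x)=\Big\lceil\frac n\epsilon\,p(x)\sum_{t\le\min(\tau_x,h)}f(\sigma_x(t))\Big\rceil.$$

*Proof of Lemma 4.* An annotation of $\mathcal T$ gives a plan. At step $t$, ask at the nodes of label $t$ in the candidate set, skipping empty batches and stopping at a singleton. By (a), this plan has deadline $h$. By (b), it respects the capacity and costs at most $\epsilon/n$ times the charge.

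Conversely, $\mathcal P$ gives an annotation. Let $\sigma_x$ be the schedule of target $x$. Let $\tau_x$ be the phase in which the question at $x$ is asked, or $h+1$ if it never is. Adjacent nodes share their candidate sets until one of them is asked, which gives (a). A component in (b) is either a candidate set of phase $t$ or a single node that is never asked, which gives (b). The charge is at most $(n/\epsilon)\,\mathsf{cost}_f(\mathcal P)+n$.

Each target is asked at most $n$ questions, so $\mathsf{cost}_f(\mathcal P)\le n$. It therefore suffices to find an annotation of minimum charge among those of charge at most $n^2/\epsilon+n$.

**Subproblems:** Let $\mathcal T_v$ be the subtree rooted at $v$. The *load* of an annotation of $\mathcal T_v$ is the vector of length $h$ whose $t$-th entry counts the nodes of label $t$ in the component of $v$ in $\{x:\tau_x\ge t\}$. The entry is 0 if $t>\tau_v$.

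If $\tau_v=\ell$ and the loads of the children sum to $B$, then the load is $\mathrm{cut}_\ell(B)$. This vector keeps the entries of $B$ before position $\ell$, adds 1 at position $\ell$ if $\ell\le h$, and is zero afterwards. Annotations of the children's subtrees, together with $(\ell,\sigma)$ at $v$, form an annotation exactly when (a) holds on the new edges and $\mathrm{cut}_\ell(B)\le\sigma$ coordinatewise.

Let $A[v,\ell,\sigma,c]$ be the lexicographically least load of an annotation of $\mathcal T_v$ with $\tau_v\le\ell$, $\sigma_v=\sigma$ and charge at most $c$. It is undefined if there is no such annotation.

**Recurrence:** Fix $v$, $\sigma$ and $c$. Let $S_j$ be the lexicographically least sum $\sum_iA[v_i,\ell_i,\sigma_i,c_i]$ over the children $v_i$ of $v$. Here each $(\ell_i,\sigma_i)$ must satisfy (a) with $(j,\sigma)$, and $\sum_ic_i\le c-c_v(j,\sigma)$. For a leaf, the sum is empty. We claim that
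$$A[v,\ell,\sigma,c]=\operatorname{lexmin}\{\mathrm{cut}_j(S_j):\ j\le\ell,\ \mathrm{cut}_j(S_j)\le\sigma\}.\tag{3}$$

Lowering a label preserves (a), so every vector on the right is the load of a suitable annotation.

For the converse, take an annotation attaining the left side. Let $j^*$ be the label of $v$, let $B$ be the sum of the children's loads, and let $a=\mathrm{cut}_{j^*}(B)\le\sigma$. Lowering $j$ only relaxes the constraints that define $S_j$. Hence, in lexicographic order,
$$S_1\preceq S_2\preceq\dots\preceq S_{j^*}\preceq B.$$

If $S_{j^*}$ agrees with $B$ in all positions up to $j^*$, then $\mathrm{cut}_{j^*}(S_{j^*})=a$ and we are done.

Otherwise, take the least $j$ such that $S_j$ differs from $B$ in a position at most $j$, and let $t$ be the first such position. Then $S_j(t)<B(t)$. Since $S_t\preceq S_j$, the vector $S_t$ also differs from $B$ in a position at most $t$. By minimality, $j=t$. Thus $\mathrm{cut}_t(S_t)$ agrees with $a$ before position $t$, is at most $B(t)\le a(t)$ at position $t$, and is zero afterwards. So $\mathrm{cut}_t(S_t)\le a\le\sigma$ coordinatewise, which proves (3).

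**Time Complexity:** Lexicographic order is preserved by addition. We can therefore compute $S_j$ one child at a time, keeping one vector for each total charge. The number of table entries and the work per entry are polynomial. Back pointers recover the annotation. □

### D.2. Saving a Phase

In this subsection and the next, costs are measured with node weights $w(x)\ge1$ of total $W$, in place of $p$. Define
$$z(x)=\lceil2x^{3/4}\rceil,\qquad\beta(x)=\lfloor\log(2z(x))\rfloor+1.$$
Fix an absolute constant $k_0$ such that all real $x\ge k_0$ satisfy
$$3z(x)\le x,\qquad\beta(x)\,\frac{3z(x)}{x-z(x)}\le\tfrac12x^{-1/6}.\tag{4}$$

Let $\mathcal P$ be a plan on $C$ with first batch $U$. A grandchild $E$ of $C$ in $\mathcal P$ is *$x$-mergeable* if
$$w(E)\ge x^{-1/12}w(C)\quad\text{and}\quad|U_E|\le x^{4/3}.$$
A few extra questions in the first phase let such sets skip a later phase.

**Lemma 5 (Merging).** *Let $x\ge k_0$, and let $M$ be a union of $x$-mergeable grandchildren. There is a set $Z\subseteq C$ with $|Z|\le z(x)$ and the following property. From any connected subset of $C$ avoiding $U\cup Z$, we can finish so that no target needs more money or more phases than it does in $\mathcal P$ after the first phase. Moreover, every target in $M$ saves at least one phase and one unit of money.*

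*Proof.* Let $q=\lceil x^{2/3}\rceil$. Consider a child $C'$ of $C$ that contains $j\ge1$ of the chosen grandchildren. Let $U'$ be its batch, and let $V$ be the union of their batches, so that $|V|\le jq^2$.

If $|U'|\le q$, put $U'$ into $Z$. Resuming $\mathcal P$ inside $C'$ then skips the second phase.

Otherwise, use Lemma 2 to put at most $jq$ nodes into $Z$ so that each component of $C'-Z$ contains at most
$$\frac{|U'|+jq^2}{jq+1}\le|U'|$$
nodes of $U'\cup V$. In place of the second phase, ask the part of $U'\cup V$ that lies in the candidate set, and then resume $\mathcal P$. This batch is no larger than $U'$, and the targets in $M\cap C'$ skip the third phase.

In all other children, simply resume $\mathcal P$. There are at most $x^{1/12}$ chosen grandchildren, so $|Z|\le qx^{1/12}\le z(x)$. □

Enlarging a batch may be expensive. In a large batch, we can instead make room for $Z$ by postponing questions that matter to few targets.

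**Lemma 6 (Exchange).** *Suppose that $k=|U|\ge k_0$. Let $M$ be a union of $k$-mergeable grandchildren, and let $\beta=\beta(k)$. There is a plan $\mathcal P'$ on $C$, with some children of its root marked as late, such that:*

*(i) the union $R$ of the late sets satisfies $\beta\,w(R)\le\frac12k^{-1/6}w(C)$;*

*(ii) compared with $\mathcal P$, both the payment and the number of phases of each target $v$ increase by at most $\beta\cdot\mathbf 1[v\in R]-\mathbf 1[v\in M]$.*

*Proof.* Let $z=z(k)$, and take $Z$ from Lemma 5. By Lemma 2, there is a set $G$ of at most $z$ nodes such that each component of $C-G$ has at most $k/(z+1)\le z$ nodes of $U$. Together, these components contain at least $k-z\ge2z$ nodes of $U$.

Sort the components that meet $U$ by increasing weight per node of $U$. Take the shortest prefix containing at least $2z$ nodes of $U$, and call its union $R_0$. It contains at most $3z$ such nodes, so
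$$w(R_0)\le\frac{3z}{k-z}\,w(C).$$

Choose $Y\subseteq U\cap R_0$ with $|Y|=2z$. The first batch of $\mathcal P'$ is $(U\setminus Y)\cup G\cup Z$, which has size at most $k$. A non-singleton outcome is late if it meets $Y$. Late sets are connected and avoid $G$, so they lie in $R_0$. Now (4) gives (i).

In each late set, clear $Y$ with at most $\beta$ single questions. Every unfinished candidate set now avoids $U\cup Z$. Finishing by Lemma 5 gives (ii). □

The late targets may miss the deadline. The next lemma bounds the price of recovering a phase, provided that enough phases remain.

**Lemma 7 (Speed-up).** *Let $\kappa$ be real with $k_0\le\kappa\le K/2$. If $\mathcal P$ is a plan on $C$ with integer deadline $s\ge72\log_\kappa w(C)+3$, then there is a plan on $C$ with deadline $s-1$ and cost at most $\mathsf{cost}(\mathcal P)+\kappa^2w(C)$.*

*Proof.* Let $k$ be the size of the first batch, let $x=\max(k,\kappa)$, and define
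$$\Phi(\mathcal P)=72\log_\kappa w(C)-6\log_\kappa x+9.$$
Since $\kappa\le x\le\kappa\,w(C)$, we have $3\le\Phi(\mathcal P)\le72\log_\kappa w(C)+3$. We prove the conclusion under the weaker hypothesis $s\ge\Phi(\mathcal P)$, by induction on $|C|$.

The definition of $\Phi$ gives two facts about any plan $\mathcal Q$ on a set $E\subseteq C$:

- If $w(E)\le x^{-1/12}w(C)$, then $\Phi(\mathcal Q)\le\Phi(\mathcal P)-6$.
- If the first batch of $\mathcal Q$ is larger than $x^{4/3}$, then $\Phi(\mathcal Q)\le\Phi(\mathcal P)-2$.

Let $E$ be a grandchild that is not $x$-mergeable. Its subplan has deadline $s-2$, and one of the two facts applies. By induction, we can reduce its deadline to $s-3$ at extra cost $\kappa^2w(E)$. Do this for every such $E$.

Let $M$ be the union of the remaining grandchildren. Since $s\ge3$, all targets outside $M$ now finish within $s-1$ phases. If $M$ is empty, we are done. Otherwise $w(M)\ge x^{-1/12}w(C)$, and we may still spend $\kappa^2w(M)$.

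*Case 1: $k\le\kappa$.* Add the set $Z$ of Lemma 5 to the first batch, and finish as in that lemma. The new batch has at most $2\kappa\le K$ questions, and all targets finish within $s-1$ phases. Since $f(j)\le j$, the extra cost is at most
$$2\kappa\,w(C)\le2\kappa^{13/12}w(M)\le\kappa^2w(M).$$

*Case 2: $k>\kappa$.* Apply Lemma 6. Targets outside $R$ finish within $s-1$ phases. The subplan on a late set $E$ has deadline $s-2+\beta$. Since $w(E)\le k^{-1/12}w(C)$, every plan on $E$ has $\Phi\le s-6$. We can therefore apply the induction hypothesis $\beta$ times on $E$, reducing its deadline to $s-2$. The total extra cost is at most
$$\beta(1+\kappa^2)\,w(R)\le\kappa^2k^{-1/6}w(C)\le\kappa^2w(M).\qquad\square$$

### D.3. Schedules of Optimal Plans

Fix a plan that is optimal for a deadline $h\le\infty$, and fix a target. Let $C_1\supset\dots\supset C_m$ be the non-singleton candidate sets that this target meets. Let $U_t$ be the batch at $C_t$, and write $k_t=|U_t|$ and $w_t=w(C_t)$. Define
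$$\theta_s=\max\{24\log k_0,\ 3456\,(\log W)/s\}.$$
Call phase $t$ *large* if $\log k_t\ge\theta_s$, where $s=h-t+1$ is the number of phases still available.

**Lemma 8 (Shrinkage).** *The large phases satisfy $\sum\log k_t\le104\log W$.*

*Proof.* Let $t\le m-2$ be large. We first show that
$$k_{t+2}>k_t^{4/3}\qquad\text{or}\qquad w_{t+2}<k_t^{-1/12}w_t.\tag{5}$$

Suppose not. Then $C_{t+2}$ is a $k_t$-mergeable grandchild of $C_t$. Apply Lemma 6 to the subplan on $C_t$, with $M=C_{t+2}$. The targets in $M$ save at least $k_t^{-1/12}w_t$ in total.

Put $\kappa=k_t^{1/24}$, so that $k_0\le\kappa\le K/2$. Since $k_t\le W$ and $t$ is large, we have $s\ge3456$ and
$$72\log_\kappa W+3\le s/2+3\le s.$$
If $s$ is finite, apply Lemma 7 $\beta$ times to each late set, reducing its deadline from $s-1+\beta$ to $s-1$. The new plan meets the deadline. Its extra costs total at most
$$\beta(1+\kappa^2)\,w(R)<\kappa^2k_t^{-1/6}w_t=k_t^{-1/12}w_t.$$
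This contradicts optimality and proves (5).

Call a large phase $t$ *terminal* if $t>m-2$ or the second alternative of (5) holds. The terminal phases satisfy
$$\sum\log k_t\le2\log W+12\sum_{t\le m-2}\log\frac{w_t}{w_{t+2}}\le26\log W.$$

If $t$ is large but not terminal, then $\log k_{t+2}>\frac43\log k_t$. Since $\theta_{s-2}\le\frac43\theta_s$, phase $t+2$ is large too. The large phases thus form chains $t,t+2,\dots$, each ending at its own terminal phase. The sum along a chain is at most four times its last term. □

**Lemma 9 (Height).** *Without a deadline, an optimal plan takes at most $H=O(\log W)$ phases, with an absolute implied constant.*

*Proof.* By Lemma 8, there are $O(\log W)$ large phases. The other phases have fewer than $k_0^{24}$ questions each. Fix a constant $L$ with $\log(Lk_0^{24})+1\le L/2$, and take any $L$ of these phases, $t_1<\dots<t_L$.

On reaching $C_{t_1}$, we could clear the union of their batches and then resume the plan. This costs at most $(L/2)\,w_{t_1}$ and saves at least $L\,w_{t_L}$. Optimality gives $w_{t_L}\le w_{t_1}/2$. Hence there are at most $L(\log W+1)$ such phases. □

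**Lemma 10 (Few schedules).** *Suppose that $h\le H$ and $f(j+1)-f(j)\ge1/W$ for all $j<K$. In time $W^{O(1)}$, one can list a set $\mathcal S$ that contains all schedules of all optimal plans with deadline $h$.*

*Proof.* We use the following count. For $X\ge1$, the number $N(X)$ of finite sequences of integers at least 2 with product at most $X$ is at most $X^2$. Indeed, $N(X)=1$ for $X<2$, and for $X\ge2$ induction gives
$$N(X)\le1+\sum_{j\ge2}(X/j)^2\le X^2.$$
The same recursion lists the sequences. We now specify a schedule in three steps, each with polynomially many choices.

*Step 1: orders of magnitude.* Let $i_t=\lfloor\log k_t\rfloor$ and $D=\lceil\log W\rceil$. In a large phase, $i_t+2\le k_t$. By Lemma 8,
$$\prod_t(i_t+2)\le W^{104}\prod_{s=1}^h(2+\theta_s)\le W^{104}\,2^{O(h)}\prod_{s=1}^h\Big(1+\frac Ds\Big).$$
The last product equals $\binom{D+h}{h}\le2^{D+h}$. So the whole bound is $W^{O(1)}$, and we can list all possibilities for $m$ and $(i_t)$.

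*Step 2: the price of one more question.* Define
$$\Delta(j)=f(j+1)-f(j),\qquad\psi(j)=f(j)-f(\lfloor j/2\rfloor),$$
with $\Delta(K)=\infty$. Put $\lambda_0=W^2$ and $\lambda_t=\min\{\lambda_{t-1},\,w_t\Delta(k_t)\}$. We claim that
$$w_u\,\psi(k_u)\le\lambda_{u-1}\quad\text{for all }u.\tag{6}$$

The left side is at most $Wn\le\lambda_0$. Now let $t<u$ with $k_t<K$. By Lemma 2, some node splits $C_t$ into components with at most $\lfloor k_u/2\rfloor$ nodes of $U_u$ each. Add this node to $U_t$ and resume the plan. This delays no target, costs at most $w_t\Delta(k_t)$, and saves at least $w_u\psi(k_u)$. Optimality gives (6).

Let $a_t=\lfloor\log w_t\rfloor$ and $l_t=\lfloor\log\lambda_t\rfloor$. We have $1\le w_t\le W$ and $1/W\le\lambda_t\le W^2$. Both integer sequences are nonincreasing, with length and range $O(\log W)$. So there are $W^{O(1)}$ possibilities for them.

*Step 3: exact sizes.* By (6) and the definition of $\lambda_t$, the size $k_t$ belongs to
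$$J_t=\{1\le j\le K:\ \lfloor\log j\rfloor=i_t,\ \ \psi(j)\le2^{l_{t-1}-a_t+1},\ \ \Delta(j)\ge2^{l_t-a_t-1}\}.$$
This set is determined by the tariff and by the choices in Steps 1 and 2.

Let $j^*$ be its largest element. Every other element $j$ satisfies $\lfloor j^*/2\rfloor\le j<j^*$, so their increments $\Delta(j)$ sum to at most $\psi(j^*)$. Hence $|J_t|\le1+4\cdot2^{l_{t-1}-l_t}$, and
$$\prod_t|J_t|\le5^h\,2^{l_0-l_m}=W^{O(1)}.$$
For each choice in Steps 1 and 2, we list all of $J_1\times\dots\times J_m$, padded with zeros. □

### D.4. From DP to FPTAS

*Proof of Theorem 3.* Put $N=n^2/\epsilon$ and $\eta=\epsilon/n$. Define
$$w(x)=1+Np(x),\qquad f'(j)=(1-\eta)f(j)+\eta j.$$
Then $W=n+N$, and $f'$ is a tariff with $f'(1)=1$ and increments at least $\eta\ge1/W$. Also $f(j)\le f'(j)\le f(j)+\eta j$.

Write $\mathsf{cost}'$ for the cost under $w$ and $f'$. Since each target is asked at most $n$ questions, every plan $\mathcal Q$ satisfies
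$$N\,\mathsf{cost}_f(\mathcal Q)\le\mathsf{cost}'(\mathcal Q)\le N\,(\mathsf{cost}_f(\mathcal Q)+2\epsilon).$$

Suppose that the instance is feasible, with optimum $\mathsf{OPT}$. Let $h=\min(r,H)$. By Lemma 9, a plan $\mathcal P$ that minimizes $\mathsf{cost}'$ for deadline $h$ also minimizes it for deadline $r$. Hence $\mathsf{cost}_f(\mathcal P)\le\mathsf{OPT}+2\epsilon$.

Lemma 10 lists a set $\mathcal S$ containing the schedules of $\mathcal P$. Lemma 4, applied with $p$ and $f$, returns a plan with deadline $h$ and cost at most $\mathsf{OPT}+3\epsilon$. Since $\mathsf{OPT}\ge1$, replacing $\epsilon$ by $\epsilon/3$ gives the stated ratio. If the instance is infeasible, no annotation exists, and the algorithm reports this. □

*Proof of Corollary 1.* Take $h$ and $\mathcal P$ as above. In the annotation obtained from $\mathcal P$, raise every positive schedule entry to $k$. This preserves (a), (b) and the charge. So we may run the dynamic program with only the $h+1$ schedules $(k,\dots,k,0,\dots,0)$.

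The charge of a node $x$ is at most $L_x=1+p(x)nh/\epsilon$. A table for a set of nodes therefore needs charges only up to the sum of their $L_x$. Each pair of nodes is brought together in exactly one merge. Thus, for each label and schedule, all merges take $O((\sum_xL_x)^2)=O(n^2h^2/\epsilon^2)$ vector operations. The remaining work is $h^{O(1)}\,n\sum_xL_x$. Since $h=O(\log(n/\epsilon))$, the bound follows. □
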